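\documentclass{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algpseudocode}

\spnewtheorem{clm}{Claim}{\itshape}{\rmfamily}
\newcommand{\qm}{q_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Unsplittable Stable Flows in Acyclic Networks
with Polylogarithmic Congestion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\maketitle

\begin{abstract}
The stable flow problem extends stable allocation from bipartite graphs
to networks whose vertices rank their incoming and outgoing edges. We
study its unsplittable variant, in which jobs of different sizes each
travel to a common sink along a single path. In the bipartite case, a
stable unsplit solution is known to exist once every machine may be
overfilled by one job. We show that this fails in networks. Our main
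result is that every acyclic single-sink network has an unsplit stable
flow that exceeds each capacity by only $O(\qm\log^2 n)$, and that such
a flow can be found in expected polynomial time. Here $\qm$ is the
largest job size and $n$ is the number of vertices and edges. The proof
rests on a rounding theorem that does not involve preferences: any
fractional flow in such a network can be turned into an unsplit flow of
no greater cost, while the value on every edge moves up or down by
$O(\qm\log^2 n)$. This proves the unsplittable flow conjectures of
Morell and Skutella and of Goemans up to a factor of $O(\log^2 n)$ in
the additive term.
\end{abstract}

\section{Introduction}

Consider a directed acyclic graph $G=(V,E)$ through which a set of jobs
must be routed to a sink $t$. Every job $j\in J\subset V$ is a vertex
without incoming edges and has a size $q(j)>0$. The sink has no outgoing
edges, and all remaining vertices are \emph{inner} vertices. Every edge
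$e$ has a capacity $c(e)$. A \emph{flow} is a function
$x:E\to\mathbb{R}_{\ge 0}$ such that
\begin{enumerate}
\item the total value on the edges leaving a job $j$ is $q(j)$, and
\item at every inner vertex, the total incoming and outgoing values agree.
\end{enumerate}
The flow is \emph{feasible} if $x\le c$, and its \emph{congestion} on
$e$ is $\max(0,x(e)-c(e))$. It is \emph{unsplit} if it arises by sending
each job $j$ entirely along one path from $j$ to $t$. We write
$\qm=\max_j q(j)$ and $n=|V|+|E|$, and we assume that all data are
rational.

Since feasible unsplit flows are NP-hard to find, the usual goal is to
round a fractional flow $x$ to a nearby unsplit flow $y$. (In the
literature the edges are mostly reversed, so that there is a single
source.) For the assignment of jobs to machines, Shmoys and Tardos
\cite{ST} do this without raising the cost and with at most one extra job
per machine. For networks, Dinitz, Garg and Goemans \cite{DGG} achieve
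$y\le x+\qm$, but control neither the cost nor how far $y$ drops below
$x$. Goemans conjectured that the cost can be preserved as well (see
\cite{Sk}), and Morell and Skutella \cite{MS} conjectured that
$|y-x|\le\qm$ is attainable in every acyclic network. Recent
constructions show that the additive term in the first conjecture has to
be somewhat larger than $\qm$ (see \cite{Af}). Both conjectures hold with
an error of $O(\qm)$ in planar \cite{TVZ} and series-parallel \cite{MSW}
networks. In general acyclic networks, the bounds known to us grow with
the flow itself. One can achieve $y\le 2x+\qm$ at no extra cost
\cite{Sk}, or $x/2-\qm\le y\le 2x+\qm$ \cite{MS}, and independent
randomized rounding \cite{RT} has an error of
$O(\sqrt{x(e)\,\qm\log n}+\qm\log n)$ on edge $e$.

In the ordinal version of these problems, preference lists replace costs
and we ask for a \emph{stable} solution. Here the bipartite case is well
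understood. Dean, Goemans and Immorlica \cite{DGI} find an unsplit stable
allocation in which each machine is overfilled by at most one job. Cseh
and Dean \cite{CD} compute one of minimum total congestion in linear
time, and they show how to obtain such allocations by rounding fractional
stable ones. These results are ordinal counterparts of the theorem of
Shmoys and Tardos. Stability is also well understood for networks with
divisible or identical goods \cite{Os,Fl,CM}. In this paper we look for
the remaining piece, an ordinal counterpart of the theorem of Dinitz,
Garg and Goemans.

Their theorem does not supply it, because stability needs lower bounds as
much as upper bounds. An edge that is full in $x$ keeps certain vertices
from deviating, and it stops doing so if the rounding empties it. Work on
near-feasible stable matchings \cite{NV,KI,NNT} treats this difficulty
for agents who each use few resources, whereas a job here uses every edge
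of a possibly long path. Cs\'aji \cite{Cs} rounds stable multicommodity
flows to integral ones, in which the units of a commodity may still take
different routes.

We prove that every flow in an acyclic single-sink network can be rounded
with a two-sided error of $O(\qm\log^2 n)$, however large the flow values
are. We are not aware of an earlier two-sided or cost-preserving bound of
the form $n^{o(1)}\qm$ for general acyclic networks. From this we obtain
an unsplit stable flow with congestion $O(\qm\log^2 n)$ on every edge. We
also show that every feasible stable flow is the average of unsplit
flows, each of which is feasible and stable after the capacities are
changed by $O(\qm\log^2 n)$. In the other direction, congestion
arbitrarily close to $\frac32\qm$ can be unavoidable, and minimizing
total congestion is NP-hard. We do not settle whether $O(\qm)$ suffices,
and we do not treat stability in networks with cycles.

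Our algorithm moves the jobs along random walks that are biased against
the error made so far, as in the self-balancing walk of Alweiss, Liu and
Sawhney \cite{ALS}. The analysis of that walk needs the vectors to be
balanced to be fixed in advance. They are not fixed here, since earlier
decisions determine which jobs arrive at a vertex. The main new step is
to make biased decisions only at vertices whose total load is
predictable, and to scale the bias by the load that actually arrives.
The expected correction is then a linear map that does not depend on the
past.

\section{Background and Preliminaries}

\subsection{Stable Allocation and Stable Flow Problems}

{\bf Stable Flows.} Every vertex other than $t$ has a strict ranking of
its outgoing edges, and every inner vertex also has a strict ranking of
its incoming edges. As in \cite{CD}, unassigned jobs are represented by a
dummy machine. This is an inner vertex $m_d$ with an edge $m_dt$ and
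edges $jm_d$, where $jm_d$ is the last choice of job $j$. The capacities
of these edges exceed the total size of all jobs. The \emph{size} of a
flow is $|x|=\sum_j q(j)-x(m_dt)$.

A directed path from $u$ to $v$ with at least one edge \emph{blocks} a
flow $x$ with respect to the capacities $c$ if
\begin{enumerate}
\item $x(e)<c(e)$ for each edge $e$ of the path,
\item $u$ prefers the first edge of the path to one of its outgoing edges
with positive flow, and
\item either $v=t$, or $v$ prefers the last edge of the path to one of
its incoming edges with positive flow.
\end{enumerate}
A flow is \emph{stable} if no path blocks it. We use this definition for
infeasible flows too.

Fleiner \cite{Fl} proved that a feasible stable flow always exists, and
one can be computed in polynomial time \cite{Fl,CM}. His model has a
source $s$, at which blocking paths may start unconditionally. To apply
his theorem, add an edge $sj$ of capacity $q(j)$ for every job. A stable
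flow saturates this edge, as otherwise $s,j,m_d,t$ would block it.

\smallskip
\noindent{\bf Stable Allocation.} The stable allocation problem
\cite{BB} is the case in which the inner vertices are machines. Job $j$
has an edge to each machine on its list, and machine $m$ has a single
outgoing edge $mt$, whose capacity is the quota of $m$. Deeper networks
can express, for example, that groups of machines share a capacity, or
that jobs pass through several stages of a supply chain \cite{Os}.

\subsection{Unsplittable Stable Flow Problems}

As in \cite{DGI,CD}, an edge counts as available whenever it is below its
capacity, whether or not a whole job would fit. A relaxed unsplit stable
allocation in the sense of \cite{CD} is therefore an unsplit stable flow
with congestion below $\qm$ on every edge. Such allocations always exist,
and one can decide in linear time whether there is a feasible one
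\cite{CD}. Neither property extends to networks.

\begin{theorem}
\label{thm:neg}
For every $0<\varepsilon<1$ there is an acyclic instance with $\qm=2$ in
which every unsplit stable flow has congestion at least $3-\varepsilon$
on some edge. Moreover, it is strongly NP-hard to decide whether an
acyclic instance has a feasible unsplit stable flow.
\end{theorem}

\begin{proof}
Take jobs $j_1,j_2,j_3$ of sizes $1,2,2$ and inner vertices $m,u,v$. The
edges leaving the jobs have capacity $2$, apart from the dummy edges. The
other edges are $mt$, $uv$ and $vt$, with capacities $\varepsilon$,
$\varepsilon$ and $1+\varepsilon$. The jobs rank their outgoing edges,
and the inner vertices their incoming edges, as follows:
\[
\begin{array}{lll}
j_1:\ m\succ u\succ m_d,\qquad & j_2:\ u\succ m_d,\qquad &
j_3:\ v\succ m\succ m_d,\\
m:\ j_3\succ j_1, & u:\ j_1\succ j_2, & v:\ u\succ j_3 .
\end{array}
\]
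Suppose that $y$ is unsplit and stable with congestion below
$3-\varepsilon$ everywhere. Then $y(mt)\le2$, $y(uv)\le2$ and
$y(vt)\le3$.

Assume first that $j_3$ uses $v$. Then $j_2$ is sent to $m_d$. Job $j_1$
uses $m$, since otherwise $j_1,m,t$ blocks. Thus $uv$ is empty, and
$j_2,u,v$ blocks.

So $j_3$ does not use $v$. If it were sent to $m_d$, then $j_3,m$ or
$j_3,m,t$ would block, according to whether $j_1$ uses $m$ or not. Hence
$j_3$ uses $m$, and $j_1$ does not. If $j_1$ were sent to $m_d$, then
$j_1,u$ or $j_1,u,v,t$ would block, according to whether $j_2$ uses $u$
or not. Hence $j_1$ uses $u$, and $j_2$ does not. Now $y(vt)=1$, and
$j_3,v,t$ blocks. This is a contradiction.

For the second statement, take an instance of \textsc{3-Partition} in
which numbers of total size $kb$ are to be divided into $k$ groups of
size $b$. Make each number a job, whose first choice is an edge of large
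capacity to a common vertex $u$. Join $u$ to $t$ by $k$ parallel edges of
capacity $b$. If a feasible unsplit flow sends a job to $m_d$, then one
of these edges is below capacity and yields a blocking path. A feasible
unsplit flow that sends no job to $m_d$ fills all $k$ edges and is
stable. Such a flow exists exactly if the numbers can be divided as
required. \qed
\end{proof}

\section{Unsplit Stable Flows with Small Congestion}
\label{sec:stable}

Throughout the rest of the paper we set
\[
L=\lceil\log_2 n\rceil+2,\qquad K=768L^2,\qquad
\Delta=11K\qm=O(\qm\log^2 n).
\]
We have not tried to optimize the constants. Our main result is the
following.

\begin{theorem}
\label{thm:main}
Every acyclic single-sink instance has an unsplit flow that is stable
with respect to the original capacities and has congestion at most
$2\Delta$ on every edge. Such a flow can be computed in expected
polynomial time.
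\end{theorem}

In this section we derive it from a rounding theorem, which is proved in
Section~\ref{sec:round}. We say that $y$ is \emph{supported on} $x$ if
$x(e)=0$ implies $y(e)=0$.

\begin{theorem}
\label{thm:round}
Given a flow $x$ in an acyclic single-sink network, one can compute in
expected polynomial time an unsplit flow $y$ that is supported on $x$ and
satisfies $|y(e)-x(e)|\le\Delta$ for every edge $e$.
\end{theorem}

\subsection{Preserving Stability}

Nguyen and Vohra \cite{NV} observed that a fractional stable matching
stays stable when it is rounded within its support and tight capacities
are kept tight. The same is true of flows.

\begin{lemma}
\label{lem:keep}
Let $x$ be stable with respect to capacities $c_1$, and let $y$ be a flow
supported on $x$. If $y(e)<c_2(e)$ implies $x(e)<c_1(e)$ for every edge
$e$, then $y$ is stable with respect to $c_2$.
\end{lemma}

\begin{proof}
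Take a path that blocks $y$ with respect to $c_2$. All its edges satisfy
$x(e)<c_1(e)$. The edges with positive flow that appear in the second and
third blocking conditions also have positive flow in $x$. So the path
blocks $x$ with respect to $c_1$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Compute a feasible stable flow $x$ for the capacities $c+\Delta$, and
round it to $y$ by Theorem~\ref{thm:round}. Then $y\le c+2\Delta$. If
$y(e)<c(e)$, then $x(e)\le y(e)+\Delta<c(e)+\Delta$. By
Lemma~\ref{lem:keep}, $y$ is stable with respect to $c$. \qed
\end{proof}

\subsection{Costs and Lotteries}

Swamy, Traub, Vargas Koch and Zenklusen \cite{STVZ} showed that a
two-sided rounding theorem yields a cost-preserving one with twice the
error. We repeat their short argument for completeness. For edge costs
$\gamma$, the cost of a flow $x$ is $\gamma(x)=\sum_e\gamma(e)x(e)$.

\begin{theorem}
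\label{thm:cost}
Given a flow $x$ in an acyclic single-sink network and edge costs
$\gamma$ of arbitrary sign, one can compute in expected polynomial time
an unsplit flow $y$ supported on $x$ such that $\gamma(y)\le\gamma(x)$
and $|y(e)-x(e)|\le2\Delta$ for every edge $e$.
\end{theorem}

\begin{proof}
By linear programming, find a cheapest flow $z$ that is supported on $x$
and satisfies $\|z-x\|_\infty\le\Delta$. Round $z$ to $y$ by
Theorem~\ref{thm:round}. Only the cost bound needs proof. Since $y$ is
supported on $z$, the vector $z'=z+\varepsilon(x-y)$ is a flow supported
on $x$ for small $\varepsilon>0$. Moreover,
$z'-x=(1-\varepsilon)(z-x)+\varepsilon(z-y)$, so
$\|z'-x\|_\infty\le\Delta$. The choice of $z$ gives
$\gamma(z')\ge\gamma(z)$, that is, $\gamma(x)\ge\gamma(y)$. \qed
\end{proof}

Theorems~\ref{thm:round} and~\ref{thm:cost} are the announced
approximate versions of the two conjectures. Goemans' conjecture also
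concerns networks with cycles, but it has nonnegative costs and asks only
for an upper bound, so there one can first remove all flow on cycles.

If capacities may be lowered as well as raised, then every stable flow,
and not just some stable flow, has an unsplit counterpart. Given a
feasible stable flow $x$, call an unsplit flow $y$ a \emph{stable
rounding} of $x$ if $\|y-x\|_\infty\le2\Delta$ and $y$ is feasible and
stable for some capacities $c'$ with $\|c'-c\|_\infty\le2\Delta$. The
edge $m_dt$ shows that the sizes $|x|$ and $|y|$ then differ by at most
$2\Delta$.

\begin{theorem}
\label{thm:lottery}
Let $x$ be a feasible stable flow in an acyclic single-sink instance. For
any edge costs, a stable rounding of $x$ that costs no more than $x$ can
be computed in expected polynomial time. Moreover, $x$ is a convex
combination of its stable roundings.
\end{theorem}

\begin{proof}
Take $y$ from Theorem~\ref{thm:cost}. Put $c'(e)=y(e)$ if $x(e)=c(e)$,
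and $c'(e)=\max(c(e),y(e))$ otherwise. Then $y\le c'$ and
$\|c'-c\|_\infty\le2\Delta$. Since $y(e)<c'(e)$ implies $x(e)<c(e)$,
Lemma~\ref{lem:keep} shows that $y$ is stable with respect to $c'$.

There are finitely many unsplit flows. If $x$ were outside the convex
hull of its stable roundings, a separating hyperplane would give edge
costs under which all of them are more expensive than $x$. This
contradicts the first part. \qed
\end{proof}

Thus one may first select a fractional stable flow by any criterion, such
as fairness between the two sides, and then implement it by a lottery.
In this lottery, job $j$ takes its outgoing edge $e$ with probability
exactly $x(e)/q(j)$.

\section{The Rounding Algorithm}
\label{sec:round}

It remains to prove Theorem~\ref{thm:round}. Preferences and capacities
play no role in this section. Scale the sizes so that $\qm=1$, and delete
all edges and inner vertices that carry no flow. Then subdivide every
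edge by a new vertex. The resulting graph has at most $n$ vertices. Let
$x(v)$ be the flow through vertex $v$, and let $y(v)$ be the total size
of the jobs whose paths contain $v$. Because of the subdivision, it is
enough to achieve $|y(v)-x(v)|\le11K$ at every vertex. From here on,
$\|\cdot\|$ is the Euclidean norm.

\subsection{Random Walks and Short Vectors}

The flow defines a random walk that moves from $u\ne t$ to $v$ with
probability $x(uv)/x(u)$ and ends at $t$. Let $P(u,v)$ be the probability
that the walk started at $u$ visits $v$, with $P(v,v)=1$. These numbers
can be computed in topological order. Induction in the same order gives
\begin{equation}
\label{eq:load}
\sum_{j\in J}q(j)P(j,v)=x(v)\qquad\text{for every vertex } v.
\end{equation}

We first write $P$ as a matrix of inner products of short vectors. The
use of dyadic intervals for this purpose is standard in discrepancy
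theory (see \cite{MNT}). It applies here because $P$ is an average of
ancestor relations of trees.

\begin{lemma}
\label{lem:vec}
One can compute in expected polynomial time rational vectors $\varphi_v$
and $\psi_v$, one pair for each vertex, such that for all $u$ and $v$,
\[
\ip{\varphi_u}{\psi_v}=P(u,v),\qquad \|\varphi_u\|^2\le L,\qquad
\|\psi_v\|^2\le2L .
\]
\end{lemma}

\begin{proof}
Let every vertex other than $t$ choose one outgoing edge independently,
with the probabilities of the walk. The chosen edges form a tree $T$
rooted at $t$. As the graph is acyclic, the path from $u$ to $t$ in $T$
is distributed like the walk from $u$. So $P(u,v)$ is the probability
that $u$ lies in the subtree of $v$.

Number the vertices in depth-first order of $T$ with numbers from
$\{0,\dots,2^{L-2}-1\}$, so that each subtree is an interval. The
\emph{dyadic} intervals in this range are those of the form
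$\{a2^i,\dots,(a+1)2^i-1\}$. Every number lies in $L-1$ of them. Every
interval is the disjoint union of its maximal dyadic subintervals, of
which there are at most two of each length. Let $\varphi^T_u$ be the
$0/1$ vector that marks the dyadic intervals containing $u$. Let
$\psi^T_v$ mark the maximal dyadic subintervals of the subtree of $v$.
Then $\|\varphi^T_u\|^2=L-1$ and $\|\psi^T_v\|^2\le2(L-1)$, and
$\ip{\varphi^T_u}{\psi^T_v}$ is $1$ if $u$ lies in the subtree of $v$ and
$0$ otherwise.

Sample $r=n^2$ independent trees $T_1,\dots,T_r$. Let $\hat P(u,v)$ be
the fraction of them in which $u$ lies in the subtree of $v$, and put
$D=P-\hat P$. Each entry of $D$ has mean zero and variance at most
$1/(4r)$. Hence $\sum_{u,v}D(u,v)^2\le1$ with probability at least $3/4$,
and we repeat the sampling until this holds. Now define the concatenated
vectors
\[
\varphi_u=\Bigl(\tfrac1n\varphi_u^{T_1},\dots,\tfrac1n\varphi_u^{T_r},\,
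D(u,\cdot)\Bigr),\qquad
\psi_v=\Bigl(\tfrac1n\psi_v^{T_1},\dots,\tfrac1n\psi_v^{T_r},\,
\mathbf{e}_v\Bigr),
\]
where $\mathbf{e}_v$ is the unit vector of $v$. Their inner product is
$\hat P(u,v)+D(u,v)=P(u,v)$. Their squared norms are at most $(L-1)+1$
and $2(L-1)+1$. \qed
\end{proof}

\subsection{Routing in Batches}

Call a vertex $v$ a \emph{hub} if it is a job, if it is the sink, or if
$x(v)\ge2K$. A \emph{leg} is a path from one hub to another with no hub
in its interior. The walk from a hub $v\ne t$ begins with a random leg.
Let $p_v(R)$ be the probability that this leg is $R$, and let $\pi_v(u)$
be the probability that it ends at $u$. For hubs $u\ne v$ we define
\[
b_{vu}=\varphi_u-\sum_{u'}\pi_v(u')\varphi_{u'},
\qquad\text{so that}\qquad \sum_u\pi_v(u)b_{vu}=0 .
\]
The vectors $b_{vu}$, together with the vectors $\psi_h$ for all hubs
$h$, are the \emph{test vectors}. There are at most $n^2$ of them, and
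each has norm at most $2\sqrt L$.

Each hub $v\ne t$ sends out its jobs in $k_v$ batches of \emph{nominal
size} $\omega_v$, where
\[
k_v=\max\bigl(1,\lfloor x(v)/4\rfloor\bigr),\qquad \omega_v=x(v)/k_v .
\]
Note that $\omega_v<8$, and that $\omega_v\ge4$ if $k_v\ge2$. Since
$x(v)\le|J|\le n$, the total number $S=\sum_v k_v$ of batches is at most
$n^2$. All these quantities, and a topological order of the hubs, are
fixed before any job is routed.

The algorithm records its errors in a vector $w$. Suppose that a batch
at $v$ has actual total size $\sigma$. Each job in it independently
chooses a leg, where a leg $R$ from $v$ to $u$ has probability
\begin{equation}
\label{eq:tilt}
p_v(R)\left(1-\frac{\omega_v}{\sigma}\cdot\frac{\ip{b_{vu}}{w}}{K}\right).
\end{equation}
The vector $w$ is updated once the whole batch has moved. The procedure
is given in Figure~\ref{fig:alg}. If it aborts, we start it again.

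\begin{figure}[t]
\begin{algorithmic}[1]
\State $w:=0$; place every job at its own vertex
\For{each hub $v\ne t$, in topological order}
  \State form $k_v$ batches, adding each job at $v$ to a currently
         lightest batch \label{ln:batch}
  \For{each of these batches}
    \State move each job $j$ of the batch along a leg drawn
           from~\eqref{eq:tilt}, to a hub $u_j$
    \State $w:=w+\sum_j q(j)\,b_{vu_j}$, summed over the batch
    \State \textbf{abort} if $|\ip{g}{w}|>K/2$ for some test vector $g$
           \label{ln:test}
  \EndFor
\EndFor
\State \textbf{abort} if $y(z)>6x(z)+K$ for some vertex $z$ that is not a
       hub \label{ln:light}
\State \Return the paths travelled by the jobs
\end{algorithmic}
\caption{Rounding a flow by biased random walks.}
\label{fig:alg}
\end{figure}

\begin{clm}
\label{cl:valid}
Whenever line~\ref{ln:batch} is reached for a hub $h$, we have
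$|y(h)-x(h)|\le K/2$, and every batch formed at $h$ has size
$\sigma\in[\omega_h/2,\,3\omega_h/2]$. Whenever \eqref{eq:tilt} is used,
it is a probability distribution that gives each leg $R$ probability at
most $2p_v(R)$.
\end{clm}

\begin{proof}
Consider the moment at which $h$ is reached. All moves so far started at
hubs $v$ that precede $h$. The walk from such a hub cannot visit $h$
before its first leg ends. Hence $P(v,h)=\sum_u\pi_v(u)P(u,h)$, and
\[
\ip{b_{vu}}{\psi_h}=P(u,h)-P(v,h).
\]
Let $v_j$ be the current position of job $j$. The contributions of $j$ to
$\ip{w}{\psi_h}$ telescope to $q(j)(P(v_j,h)-P(j,h))$. Each $v_j$ is
either $h$ or a later hub, so $P(v_j,h)$ is $1$ in the first case and $0$
in the second. The jobs now at $h$ are exactly those whose paths contain
$h$. With \eqref{eq:load} we obtain
\[
\ip{w}{\psi_h}=y(h)-x(h).
\]
The algorithm has not aborted, so $|y(h)-x(h)|\le K/2$.

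If $h$ is a job, then $y(h)=x(h)$, and otherwise $x(h)\ge2K$. In both
cases $|y(h)-x(h)|\le x(h)/4$, so the average batch size is within
$\omega_h/4$ of $\omega_h$. This settles the case $k_h=1$. If $k_h\ge2$,
the sizes of any two batches differ by at most $1\le\omega_h/4$, and the
bound on $\sigma$ follows again.

Finally, $\omega_v/\sigma\le2$ and $|\ip{b_{vu}}{w}|\le K/2$ put the
bracket in \eqref{eq:tilt} between $0$ and $2$. The values
\eqref{eq:tilt} sum to $1$ because $\sum_u\pi_v(u)b_{vu}=0$. \qed
\end{proof}

\begin{clm}
If the algorithm does not abort, then $|y(v)-x(v)|\le11K$ for every
vertex $v$.
\end{clm}

\begin{proof}
All jobs end at $t$, so $y(t)=x(t)$. Claim~\ref{cl:valid} covers the
other hubs. Any remaining vertex $z$ has $x(z)<2K$ and
$0\le y(z)\le6x(z)+K$. \qed
\end{proof}

\subsection{The Probability of Success}

Number the batches $1,\dots,S$ in the order of processing. The hub of
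batch $s$ is known in advance, although its jobs are not. Let $A_s$ be
the event that batch $s$ is routed, that is, that there is no abort
before it, and let $A_0$ be the certain event. Then
$A_s\subseteq A_{s-1}$, and $A_s$ is determined by the history before
batch $s$. On $A_s$, let $w_s$ be the value of $w$ after batch $s$, with
$w_0=0$.

The next claim is the core of the proof. Its induction follows the
analysis of the self-balancing walk \cite{ALS}: the variance added in a
step is paid for by the contraction in that step. A similar cancellation
is used for discrete load balancing in \cite{SS}.

\begin{clm}
\label{cl:mgf}
For $0\le s\le S$ and every fixed vector $\theta$ with
$\|\theta\|\le1/(2\sqrt L)$,
\[
\Ex\bigl[\ind_{A_s}\exp\ip{\theta}{w_s}\bigr]\le
\exp\bigl(3K\|\theta\|^2\bigr).
\]
\end{clm}

\begin{proof}
We use induction on $s$, the case $s=0$ being clear. Let $v$ be the hub
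of batch $s$, and put
\[
C=\sum_u\pi_v(u)\,b_{vu}b_{vu}^{\top},\qquad B=\frac{\omega_v}{K}\,C .
\]
These matrices do not depend on the history. As $C$ is the covariance
matrix of $\varphi_u$ under $\pi_v$, its eigenvalues lie in $[0,L]$.
Since $\omega_vL\le8L\le K$, those of $B$ lie in $[0,1]$. Therefore
\begin{equation}
\label{eq:contract}
\|(I-B)\theta\|^2+\theta^{\top}B\theta\le\|\theta\|^2 .
\end{equation}

Condition on a history before batch $s$ for which $A_s$ holds. This fixes
$w_{s-1}$, the jobs of the batch and their total size $\sigma$. For a job
$j$ of the batch, let $X_j=\ip{\theta}{b_{vu_j}}$. These variables are
independent and satisfy $|X_j|\le1$. By \eqref{eq:tilt} and
Claim~\ref{cl:valid},
\[
\Ex[X_j]=-\frac1\sigma\,\theta^{\top}Bw_{s-1},\qquad
\Ex[X_j^2]\le2\,\theta^{\top}C\theta .
\]
We have $e^a\le1+a+a^2$ for $|a|\le1$, and $q(j)^2\le q(j)\le1$. Hence
\[
\Ex\bigl[e^{q(j)X_j}\bigr]\le
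\exp\Bigl(-\frac{q(j)}{\sigma}\,\theta^{\top}Bw_{s-1}
+2q(j)\,\theta^{\top}C\theta\Bigr).
\]
We multiply these bounds over the batch. In the first term the sizes add
up to $\sigma$, which cancels. In the second we use
$2\sigma\le3\omega_v$. The conditional expectation of
$\exp\ip{\theta}{w_s}$ is thus at most
\[
\exp\bigl(\ip{(I-B)\theta}{w_{s-1}}+3K\,\theta^{\top}B\theta\bigr).
\]
The vector $(I-B)\theta$ is fixed, and by \eqref{eq:contract} it is no
longer than $\theta$. We may therefore remove the conditioning, use
$A_s\subseteq A_{s-1}$, and apply the induction hypothesis to this
vector. This gives
\[
\Ex\bigl[\ind_{A_s}\exp\ip{\theta}{w_s}\bigr]\le
\exp\bigl(3K\|(I-B)\theta\|^2+3K\,\theta^{\top}B\theta\bigr),
\]
and \eqref{eq:contract} completes the step. \qed
\end{proof}

\begin{clm}
The algorithm aborts in line~\ref{ln:test} with probability at most
$1/128$.
\end{clm}

\begin{proof}
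Fix a batch $s$ and a test vector $g$, and let $\theta=\pm g/(48L)$. Then
$\|\theta\|\le1/(24\sqrt L)$. By Claim~\ref{cl:mgf} and Markov's
inequality,
\[
\Pr\bigl[A_s\text{ and }\pm\ip{g}{w_s}>K/2\bigr]\le
\exp\Bigl(\frac{K}{192L}-\frac{K}{96L}\Bigr)=e^{-4L}\le(4n)^{-4}.
\]
There are at most $2n^4$ choices of $s$, $g$ and the sign. \qed
\end{proof}

\begin{clm}
The algorithm aborts in line~\ref{ln:light} with probability at most
$1/128$.
\end{clm}

\begin{proof}
Fix a vertex $z$ that is not a hub. For a hub $v\ne t$, let $\rho_v$ be
the probability under $p_v$ that the leg contains $z$. A walk from a job
$j$ that visits $z$ has a unique last hub before $z$, so
$P(j,z)=\sum_vP(j,v)\rho_v$. By \eqref{eq:load},
\[
x(z)=\sum_v x(v)\rho_v=\sum_v k_v\omega_v\rho_v .
\]
Let $Y_s$ be the total size sent through $z$ by the first $s$ batches,
and let $v$ be the hub of batch $s$. Condition on a history before this
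batch for which $A_s$ holds. By Claim~\ref{cl:valid}, the jobs of the
batch visit $z$ independently, each with probability at most $2\rho_v$.
Since $e^a-1\le2a$ for $0\le a\le1$, the conditional expectation of
$e^{Y_s-Y_{s-1}}$ is at most
\[
\prod_j\bigl(1+4q(j)\rho_v\bigr)\le e^{4\sigma\rho_v}\le
e^{6\omega_v\rho_v}.
\]
Induction on $s$ yields $\Ex[\ind_{A_S}e^{y(z)}]\le e^{6x(z)}$. So the
probability that $A_S$ holds and $y(z)>6x(z)+K$ is at most
$e^{-K}\le(4n)^{-4}$. There are at most $n$ choices of $z$. \qed
\end{proof}

\begin{clm}
One run of the algorithm takes expected polynomial time.
\end{clm}

\begin{proof}
For every vertex and every hub $u$, dynamic programming gives the
probability that $u$ is the next hub on the walk from that vertex. The
bracket in \eqref{eq:tilt} depends only on the end of the leg. To draw a
leg, we therefore first draw its end $u$, and then follow the walk one
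edge at a time, conditioned on $u$ being the next hub. The vector $w$ is
a sum of at most $n^2$ terms $q(j)b_{vu}$, so all probabilities are
rational numbers of polynomial length. Such distributions can be sampled
exactly in expected polynomial time. \qed
\end{proof}

Each run succeeds with probability at least $63/64$. A successful run
uses only edges with positive flow and has an error of at most $11K$
everywhere. This completes the proof of Theorem~\ref{thm:round}.

Section~\ref{sec:stable} uses the rounding only through the statement of
this theorem, so any better bound carries over to stable flows. In
particular, the conjecture of Morell and Skutella would imply the
existence of an unsplit stable flow with congestion at most $2\qm$ in
every acyclic single-sink instance. By Theorem~\ref{thm:neg}, the factor
cannot be smaller than $3/2$.

\end{document}
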